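# On the Storage Gap Between Two Security Notions for Unconditionally Secure Hierarchical Key Assignment with Bounded Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *hierarchical key assignment scheme* lets each class of a hierarchy compute the keys of the classes below it. Two security notions for these schemes, *key indistinguishability* (KI) and *strong key indistinguishability* (SKI), are known to be equivalent when any number of classes may collude. In the unconditional setting, however, a scheme can save storage only if coalitions are bounded. We ask how much more storage SKI-security needs than KI-security when at most $r$ classes collude.

We prove that the worst case is essentially quadratic. If a hierarchy has a KI-secure scheme whose private information is $d$ keys long, then it has an SKI-secure scheme, for the same $r$, whose private information is at most $d^2$ keys long. Conversely, for every fixed $r$ there are hierarchies, exponentially large in terms of $d$, where $d$ keys suffice for KI-security against $r$ classes, while SKI-security against a *single* class needs $\Omega(d^2/\log^{r+1}d)$ keys. For fixed $r$ and long keys, there are also hierarchies of $n$ classes where, against $r$ classes, KI-security needs at most $n^{1/2+o(1)}$ keys and SKI-security needs $n-O(\sqrt n)$. The lower bounds hold for all schemes, linear or not.

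## 1 Introduction

An organization that keeps sensitive data in a shared system has to control who reads them. Its users are commonly grouped into *security classes*, which are partially ordered by their privileges. In a bank, for instance, a regional office reads the records of its branches, while a branch reads neither the records of the office nor those of another branch.

A hierarchical key assignment scheme enforces such a policy through encryption. A trusted authority gives each class a key and some private information, from which the class can derive every key it is entitled to use. The idea is due to Akl and Taylor [1]. Atallah et al. [3] later formalized *key indistinguishability* (KI-security), which requires that a coalition learn nothing about a key that none of its members may use. Since keys can leak while in use, Freire, Paterson and Poettering [12] proposed *strong key indistinguishability* (SKI-security), where the coalition also sees the keys of the classes above its target.

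Cafaro, Civino and Masucci [5] proved that the two notions coincide in the unconditional setting. Castiglione, De Santis and Masucci [6] then proved their equivalence in the computational setting. Both results allow coalitions of arbitrary size. Under that assumption, [5] also shows that the keys of an unconditionally secure scheme are independent, so each class must store the equivalent of all the keys it can derive.

To store less, one has to bound the size of the coalitions by a parameter $r$. This model was studied, for KI-security, by Ferrara and Masucci [10] and by De Santis, Ferrara and Masucci [8], [9]. They proved lower bounds on the private information and gave optimal schemes for some hierarchies, including complete rooted trees. To our knowledge, SKI-security has not been examined in this model.

In this paper we determine how much of the equivalence survives when coalitions are bounded. We work with perfect security and measure private information in multiples of the key size. A simple transformation upgrades KI-security to SKI-security while multiplying the storage by the height of the hierarchy, and hence at most squaring it. We then give two separations, each showing that the exponent $2$ is optimal for every fixed $r$.

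In the first separation, SKI-security forces nearly all $n$ keys to be independent, whereas KI-security can be achieved, for long keys, with storage $n^{1/2+o(1)}$. The KI-secure scheme combines fields of different characteristics. This idea comes from Frankl and Wilson [11] and was used in coding problems by Alon and Lubetzky [2] and by Lubetzky and Stav [14]. Our new ingredient is a factorization of the AND function into Boolean functions having low degree modulo prescribed sets of primes.

The second separation is our main result. On certain exponentially large hierarchies, SKI-security against one class costs almost the square of KI-security against $r$ classes. For fixed $r$, the bound matches our transformation up to a polylogarithmic factor. The usual way to prove a lower bound is to list classes whose keys must be independent. We show that this method cannot give such a separation, and we use a different entropy argument.

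The paper proceeds as follows. Section 2 presents the model and two tools for constructing schemes. Section 3 gives the transformation, Sections 4 and 5 give the separations, and Section 6 concludes.

## 2 Hierarchical Key Assignment Schemes with Bounded Coalitions

We follow the notation of [5]. An *access graph* $\mathcal G=(V,E)$ represents a finite poset $(V,\preceq)$, where $u\preceq v$ means that class $v$ may access the data of class $u$. Let

$$A_v=\{u: u\preceq v\},\qquad F_u=\{v: u\notin A_v\},\qquad C_u=\{v\neq u: u\in A_v\},$$

and let $A_X=\bigcup_{v\in X}A_v$ for $X\subseteq V$. The *height* of $\mathcal G$ is the number of classes in a longest chain.

A scheme assigns to each class $u$ a key $\mathbf K_u$ and private information $\mathbf S_u$. These are jointly distributed random variables with finite ranges, and each key has positive entropy. We write $\mathbf K_X$ and $\mathbf S_X$ for the tuples indexed by a set $X$. Logarithms are in base $2$. The properties (A1)–(A6) of the entropy $\mathcal H$ that we use are collected in the Appendix.

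Let $r\geq1$. An *$r$-attack* is a pair $(u,X)$ with $u\in V$, $X\subseteq F_u$ and $|X|\le r$. The coalition $X$ may be empty.

**Correctness Requirement:** *The private information of a class determines the keys it may use.* For all $v\in V$ and $u\in A_v$,
$$\mathcal H(\mathbf K_u\mid \mathbf S_v)=0.$$

**$r$-KI-Security Requirement:** *Up to $r$ unauthorized classes learn nothing about a key.* For every $r$-attack $(u,X)$,
$$\mathcal H(\mathbf K_u\mid \mathbf S_X)=\mathcal H(\mathbf K_u).$$

**$r$-SKI-Security Requirement:** *The same is true after the keys above the target have leaked.* For every $r$-attack $(u,X)$,
$$\mathcal H(\mathbf K_u\mid \mathbf S_X,\mathbf K_{C_u})=\mathcal H(\mathbf K_u).$$

**Definition 2.1.** A *scheme* for $\mathcal G$ is a family $\Sigma=\{(\mathbf K_u,\mathbf S_u)\}_{u\in V}$ satisfying the correctness requirement. Its *storage ratio* is
$$\frac{\max_v\mathcal H(\mathbf S_v)}{\kappa},\qquad\text{where }\ \kappa=\min_u\mathcal H(\mathbf K_u).$$
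We denote by $\sigma_r(\mathcal G)$ and $\sigma^*_r(\mathcal G)$ the infimum of the storage ratio over the $r$-KI-secure and the $r$-SKI-secure schemes, respectively.

Both quantities are nondecreasing in $r$. Choosing independent uniform keys shows that
$$\sigma_r(\mathcal G)\le\sigma_r^*(\mathcal G)\le\max_v|A_v|.$$
By [5], all three are equal when $r\ge|V|-1$. For smaller $r$ the equivalence can fail.

**Example 2.1.** Let a class $c$ lie above two incomparable classes $a$ and $b$. Take independent uniform bits $\mathbf K_a,\mathbf K_b$, and set $\mathbf K_c=\mathbf K_a\oplus\mathbf K_b$ and $\mathbf S_v=\mathbf K_{A_v}$. This scheme is $1$-KI-secure with storage ratio $2$. It is not $1$-SKI-secure, because $\mathbf S_b$ and $\mathbf K_c$ determine $\mathbf K_a$.

Our KI-secure schemes are built from vectors.

**Definition 2.2.** A *vector assignment* maps each class $u$ to a vector $e_u$ of a finite-dimensional space $\mathcal E$ over a finite field. It *defeats* the attack $(u,X)$ if
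$$e_u\notin\operatorname{span}\{e_v:v\in A_X\}.$$

**Remark 2.1.** Suppose that $(u,X)$ is defeated, and let $\mathbf R$ be a uniformly random linear functional on $\mathcal E$. Then $\mathbf R(e_u)$ is uniform and independent of $(\mathbf R(e_v))_{v\in A_X}$.

The first tool is the standard generic projection argument.

**Lemma 2.1.** *Let $q$ be a prime exceeding the number of $r$-attacks on $\mathcal G$, and let $d$ be an integer. Suppose that a vector assignment over $\mathbb F_q$ defeats every $r$-attack $(u,X)$, and that $\operatorname{span}\{e_v:v\in A_X\}$ has dimension less than $d$ for each such attack. Then $\sigma_r(\mathcal G)\le d$.*

*Proof.* Choose a uniformly random linear map $\varphi:\mathcal E\to\mathbb F_q^d$. Fix an $r$-attack $(u,X)$ and let $M$ be the corresponding span. The vector $\varphi(e_u)$ is uniform and independent of the restriction of $\varphi$ to $M$, so it lies in $\varphi(M)$ with probability at most $1/q$. By the union bound, for some $\varphi$ the assignment $u\mapsto\varphi(e_u)$ defeats every $r$-attack.

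Fix this $\varphi$ and let $\mathbf R$ be a uniform functional on $\mathbb F_q^d$. Set $\mathbf K_u=\mathbf R(\varphi(e_u))$ and $\mathbf S_v=\mathbf K_{A_v}$. By Remark 2.1, the scheme is $r$-KI-secure and $\kappa=\log q$. Moreover, $\mathcal H(\mathbf S_v)\le\mathcal H(\mathbf R)=d\log q$. ∎

The second tool combines assignments over different fields without losing perfect security.

**Lemma 2.2.** *For $a=1,\dots,c$, let $e^a$ be a vector assignment in a space of dimension $d_a$ over a prime field $\mathbb F_{p_a}$. If every $r$-attack is defeated by at least one of them, then $\sigma_r(\mathcal G)\le d_1+\dots+d_c$.*

*Proof.* For each $a$, let $\mathbf R_{a,1},\mathbf R_{a,2},\dots$ be uniform functionals on the $a$-th space, all chosen independently. Identify $\mathbb F_{p_a}$ with $\{0,\dots,p_a-1\}$. For a key length $L\geq1$, define
$$\xi_{a,u}=\sum_{j\ge1}\mathbf R_{a,j}(e^a_u)\,p_a^{-j}\in[0,1],\qquad
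\mathbf K_u=\sum_{a=1}^c\lfloor 2^L\xi_{a,u}\rfloor \bmod 2^L,$$
and let $\mathbf S_v=\mathbf K_{A_v}$.

Suppose that $e^a$ defeats $(u,X)$. Apply Remark 2.1 to each digit. It shows that $\xi_{a,u}$ is uniform on $[0,1]$, and independent of the collection formed by the $\xi_{a,v}$ with $v\in A_X$ and all the $\xi_{a',v}$ with $a'\ne a$. Hence $\mathbf K_u$ is uniform and independent of $\mathbf S_X$. The scheme is therefore $r$-KI-secure, with $\kappa=L$.

The first $\lceil L/\log p_a\rceil$ functionals of the $a$-th sequence have joint entropy at most $d_a(L+\log p_a)$. They confine each $\xi_{a,u}$ to a closed interval of length at most $2^{-L}$, which leaves at most two values for $\lfloor2^L\xi_{a,u}\rfloor$. Consequently,
$$\mathcal H(\mathbf S_v)\le\mathcal H(\mathbf K_V)\le\sum_{a=1}^c\big(d_a(L+\log p_a)+|V|\big).$$
Dividing by $L$ and letting $L\to\infty$ gives the claim. ∎

## 3 Transformation of KI-security into SKI-security

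We begin by adapting the well ordered sequences of [5] to bounded coalitions.

**Definition 3.1.** A sequence of classes $(u_1,\dots,u_n)$ is an *$r$-KI sequence* if, for each $j$, there is an $r$-attack $(u_j,X_j)$ with
$$\{u_1,\dots,u_{j-1}\}\subseteq A_{X_j}.$$
It is an *$r$-SKI sequence* if the same holds with $A_{X_j}\cup C_{u_j}$ in place of $A_{X_j}$.

The classes of such a sequence are distinct, since $u_j\notin A_{X_j}\cup C_{u_j}$. The next lemma is the familiar chain rule argument; compare [5], [8].

**Lemma 3.1.** *If $A_v$ contains an $r$-KI sequence of length $n$, then $\mathcal H(\mathbf S_v)\ge n\kappa$ in every $r$-KI-secure scheme. The same holds with SKI in place of KI.*

*Proof.* The keys $\mathbf K_{u_1},\dots,\mathbf K_{u_{j-1}}$ are determined by $\mathbf S_{X_j}$ in the first case, and by $(\mathbf S_{X_j},\mathbf K_{C_{u_j}})$ in the second. In either case, the security requirement makes $\mathbf K_{u_j}$ independent of this tuple of keys. By correctness, (A1) and (A2),
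$$\mathcal H(\mathbf S_v)\ge\mathcal H(\mathbf K_{u_1},\dots,\mathbf K_{u_n})=\sum_{j=1}^n\mathcal H(\mathbf K_{u_j})\ge n\kappa.\qquad∎$$

In Example 2.1, for instance, $(c,a,b)$ is a $1$-SKI sequence, so $\sigma_1^*=3$. We now bound how large the gap can become.

**Theorem 3.1.** *For every access graph $\mathcal G$ of height $h$ and every $r\ge1$,*
$$\sigma_r^*(\mathcal G)\le h\,\sigma_r(\mathcal G)\le\sigma_r(\mathcal G)^2.$$

*Proof.* Let $\lambda(u)\in\{1,\dots,h\}$ be the number of classes in a longest chain with top element $u$. Take $h$ independent copies $\{(\mathbf K^i_u,\mathbf S^i_u)\}_{u\in V}$ of an $r$-KI-secure scheme, and set
$$\mathbf K'_u=\mathbf K_u^{\lambda(u)},\qquad \mathbf S'_u=(\mathbf S^1_u,\dots,\mathbf S^h_u).$$
The new scheme is correct, and its storage ratio is $h$ times the original one.

Let $(u,X)$ be an $r$-attack and put $i=\lambda(u)$. Every $v\in C_u$ has $\lambda(v)>i$. Hence $(\mathbf S'_X,\mathbf K'_{C_u})$ is determined by $\mathbf S^i_X$ together with the copies other than the $i$-th. The key $\mathbf K^i_u$ is independent of this collection, so the new scheme is $r$-SKI-secure. This proves the first inequality.

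A longest chain, listed from the bottom, is a $1$-KI sequence with $X_1=\emptyset$ and $X_j=\{u_{j-1}\}$ for $j>1$. Lemma 3.1 gives $h\le\sigma_r(\mathcal G)$, which proves the second inequality. ∎

## 4 Separation of SKI-security and KI-security

In this section we construct hierarchies in which $r$ suitable classes can access all the chains of a large family except one, while any $r-1$ classes can be handled in small dimension over some field.

For $f:\{0,1\}^t\to\{0,1\}$ and a prime $p$, let $\deg_pf$ be the degree of the multilinear polynomial over $\mathbb F_p$ representing $f$. Let $\mathrm{AND}_t(x)=x_1\cdots x_t$.

The two-prime case of the next lemma is the construction of Barrington, Beigel and Rudich [4]. Boolean functions of unusually low degree modulo several primes at once were constructed by Li and Sun [13]. The additional task here is to compose such functions while keeping their product equal to AND.

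**Lemma 4.1.** *Let $P_1,\dots,P_r$ be finite sets of primes with $P_1\cap\dots\cap P_r=\emptyset$, and let $\gamma>0$. For arbitrarily large $t$, there are functions $f_1,\dots,f_r:\{0,1\}^t\to\{0,1\}$ such that*
$$f_1\cdots f_r=\mathrm{AND}_t\qquad\text{and}\qquad\deg_pf_b\le\gamma t\quad\text{for all }b\text{ and all }p\in P_b.$$

*Proof.* We use induction on $\sum_b|P_b|$, for all $\gamma$ simultaneously. If some $P_b$ is empty, take $f_b=\mathrm{AND}_t$ and let the other functions be $1$.

Suppose that all the sets are singletons. Two of them differ, say $P_1=\{p\}$ and $P_2=\{q\}$. Let $p^\alpha$ and $q^\beta$ be the least powers of $p$ and $q$ exceeding $\sqrt t$, and let $\nu(x)$ be the number of zeros of $x$. Let $f_1$ and $f_2$ be the indicators of $p^\alpha\mid\nu(x)$ and $q^\beta\mid\nu(x)$, and let the other functions be $1$. Since $p^\alpha q^\beta>t$, the product is $\mathrm{AND}_t$.

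By Lucas' theorem, $\binom{\nu}{p^i}$ is congruent modulo $p$ to the $i$-th base-$p$ digit of $\nu$. Therefore
$$f_1(x)\equiv\prod_{i=0}^{\alpha-1}\left(1-\binom{\nu(x)}{p^i}^{p-1}\right)\pmod p.$$
Here $\binom{\nu(x)}{p^i}$ is the elementary symmetric polynomial of degree $p^i$ in $1-x_1,\dots,1-x_t$. Thus $\deg_pf_1<p^\alpha\le p\sqrt t$, and likewise $\deg_qf_2<q\sqrt t$. Both degrees are at most $\gamma t$ for large $t$.

In the remaining case some set, say $P_1$, is the union of two proper subsets $P'$ and $P''$. Apply the induction hypothesis, with $\gamma/2$, to $(P',P_2,\dots,P_r)$ and to $(P'',P_2,\dots,P_r)$. This gives functions $f'_b$ of $t'$ variables and $f''_b$ of $t''$ variables, with $t'$ and $t''$ as large as we wish.

Put $t=t't''$. Split $x\in\{0,1\}^t$ into blocks $x^1,\dots,x^{t'}$ of length $t''$, and let $z_i=\mathrm{AND}_{t''}(x^i)$. Define
$$f_1(x)=f'_1\big(f''_1(x^1),\dots,f''_1(x^{t'})\big),\qquad
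f_b(x)=f'_b(z)\prod_{i=1}^{t'}f''_b(x^i)\quad(b\ge2).$$

All these functions equal $1$ at the all-ones vector. Conversely, suppose they all equal $1$ at $x$. Then $f''_b(x^i)=1$ for all $i$ and all $b\ge2$, which forces $f''_1(x^i)=z_i$. It follows that $f'_1(z)=f_1(x)=1$. We also have $f'_b(z)=1$ for $b\geq2$. Hence $z$, and therefore $x$, is the all-ones vector.

It remains to check the degrees. Let $p\in P_1=P'\cup P''$. Since a degree never exceeds the number of variables,
$$\deg_pf_1\le\deg_pf'_1\cdot\deg_pf''_1\le\gamma t/2.$$
For $b\ge2$ and $p\in P_b$,
$$\deg_pf_b\le t''\deg_pf'_b+t'\deg_pf''_b\le\gamma t.\qquad∎$$

We also need an elementary observation.

**Remark 4.1.** Given a space $\mathcal P$ of polynomials and a point $x$, let $\mathrm{ev}_x\in\mathcal P^*$ denote evaluation at $x$. If some member of $\mathcal P$ vanishes on a set $Y$ but not at $x$, then $\mathrm{ev}_x\notin\operatorname{span}\{\mathrm{ev}_y:y\in Y\}$.

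**Theorem 4.1.** *For every $r\ge1$ and $\varepsilon>0$, there are access graphs $\mathcal G$ with an arbitrarily large number $n$ of classes such that*
$$\sigma_r(\mathcal G)\le n^{1/2+\varepsilon}\qquad\text{and}\qquad\sigma_r^*(\mathcal G)\ge n-(r+1)\sqrt n.$$

*Proof.* Choose $\delta\in(0,1/2)$ whose binary entropy is at most $\varepsilon$. Fix distinct primes $p_1,\dots,p_r$. Apply Lemma 4.1 with $P_b=\{p_a:a\ne b\}$, with $\gamma=\delta/r$, and with a large $t\ge r/\delta$. Put $w=2^t$.

For $y\in\{0,1\}^t$, let $f_{b,y}(x)=f_b(x\oplus y\oplus 1^t)$. This function has the same degrees as $f_b$, and $\prod_bf_{b,y}(x)=1$ exactly when $x=y$. The hierarchy consists of:

- a chain $(x,1)\prec\dots\prec(x,w)$ for each $x\in\{0,1\}^t$;
- a *supervisor* $g(y,b)$ for each $y\in\{0,1\}^t$ and $1\le b\le r$, lying above exactly the chains of those $x$ with $f_{b,y}(x)=0$;
- a root above all other classes.

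Thus $n=w^2+rw+1$.

*Lower bound.* List the chain classes $(y,i)$ in order of nonincreasing $i$. The coalition $\{g(y,1),\dots,g(y,r)\}$ accesses every chain except that of $y$, and no class of the chain of $y$. The classes of that chain listed before $(y,i)$ belong to $C_{(y,i)}$. The list is therefore an $r$-SKI sequence. Lemma 3.1, applied at the root, gives
$$\sigma_r^*(\mathcal G)\ge w^2\ge n-(r+1)\sqrt n.$$

*Upper bound.* We define $r+1$ vector assignments. The assignment $e^0$, over $\mathbb F_2$, uses one basis vector for each chain, shared by all its classes. It uses a further basis vector for each supervisor and one for the root. Its dimension is $(r+1)w+1$.

A supervisor accesses a chain either entirely or not at all, and the root belongs to no attacking coalition. Hence $e^0$ defeats every $r$-attack $(u,X)$, unless $u$ lies in one of the chains and $X$ contains a lower class of that chain.

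For $a=1,\dots,r$, let $\mathcal P_a$ be the space of multilinear polynomials in $t$ variables over $\mathbb F_{p_a}$ of degree at most $\delta t$. By (A6), its dimension is at most $w^\varepsilon$. The assignment $e^a$ takes values in the direct sum of $w$ copies of $\mathcal P_a^*$. It maps $(x,i)$ to $\mathrm{ev}_x$ in the $i$-th copy, and maps the supervisors and the root to $0$.

Consider an $r$-attack $((x,i),X)$ not defeated by $e^0$. At most $r-1$ members of $X$ lie outside the chain of $x$. Hence there is an index $a$ such that $X$ contains no supervisor of the form $g(y,a)$.

For each $v\in X$ outside the chain of $x$, we choose a polynomial over $\mathbb F_{p_a}$ of degree at most $\delta t/r$ that is nonzero at $x$ and vanishes on $\{x':(x',i)\in A_v\}$:

- If $v=g(y,b)$, take $f_{b,y}$. Its degree is as required because $b\ne a$, and $f_{b,y}(x)=1$ because $v\in F_{(x,i)}$.
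- If $v$ lies in the chain of $x'\neq x$, take a polynomial of degree one that vanishes at $x'$ but not at $x$.

The members of $X$ in the chain of $x$ lie strictly below $(x,i)$, so they contribute nothing to the $i$-th copy. The product of the chosen polynomials, reduced to multilinear form, belongs to $\mathcal P_a$. By Remark 4.1, $e^a$ defeats the attack.

For large $t$, Lemma 2.2 now yields
$$\sigma_r(\mathcal G)\le(r+1)w+1+rw^{1+\varepsilon}\le w^{1+2\varepsilon}\le n^{1/2+\varepsilon}.\qquad∎$$

## 5 Separation for SKI-security Against a Single Class

In the proof of Theorem 4.1, the leaked keys are worth about as much as one additional colluder. This is true of every lower bound obtained from Lemma 3.1.

**Lemma 5.1.** *In every $r$-SKI sequence of length $n\geq1$, more than $n/2$ of the classes can be rearranged into an $(r+1)$-KI sequence.*

*Proof.* Let the sequence be $(u_1,\dots,u_n)$, with coalitions $X_j$. Define a string $\chi_j\in\{0,1\}^j$ by setting $\chi_j(i)=1$ exactly when $u_j\preceq u_i$. In particular, $\chi_j(j)=1$. These strings have two properties.

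(a) If $\chi_j$ is a proper prefix of $\chi_l$, then $\chi_l(j)=1$, so $u_l\prec u_j$.

(b) If $\chi_j(i)=0$ and $\chi_l(i)=1$ for some $i\le\min(j,l)$, then $u_l\in A_{X_j}$. Indeed, $i<j$ and $u_i\notin C_{u_j}$, so $u_i\in A_{X_j}$, and we have $u_l\preceq u_i$.

Arrange the strings in a forest, where the parent of a string is its longest proper prefix among them. A nonempty forest has more leaves than nodes with two or more children. Hence more than $n/2$ nodes have at most one child. List these nodes in decreasing lexicographic order, with a proper prefix counted as smaller than its extensions.

Suppose that $\chi_l$ is listed before $\chi_j$. Then either (b) applies, or $\chi_l$ extends $\chi_j$. In the latter case, $\chi_l$ equals or extends the only child $\chi_c$ of $\chi_j$, so $u_l\preceq u_c\prec u_j$ by (a). Thus $X_j$, together with $u_c$ if that child exists, is a coalition as required for $u_j$. ∎

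Consequently, Lemma 3.1 cannot prove a lower bound on $\sigma_1^*(\mathcal G)$ exceeding $2\sigma_2(\mathcal G)$. One might therefore expect that a few additional colluders always cost at least as much as the leaked keys, up to a constant factor. We now show that this is false.

Fix integers $\ell,m,k\ge1$ and $s\ge2$. Let $U$ be the set of $m\times k$ matrices with entries in $\{0,\dots,s-1\}$.

**Definition 5.1.** Let $z\in U$ and $1\le i\le m$.

- The *box* $B_i(z)$ consists of the $s^k$ matrices that agree with $z$ outside row $i$.
- An *$i$-slice at $z$* is a set $\{y\in B_i(z):y_{ij}=a\}$, where $1\le j\le k$, $0\le a<s$ and $a\ne z_{ij}$.
- A *fan at $z$* is a union $Q_1\cup\dots\cup Q_m$, where each $Q_i$ is an $i$-slice at $z$.

There are $D=k(s-1)$ different $i$-slices at $z$, and their union is $B_i(z)\setminus\{z\}$. A fan at $z$ does not contain $z$.

**Definition 5.2.** The access graph $\mathcal G(\ell,m,k,s)$ has the following classes.

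- Each word over the alphabet $U$ of length between $1$ and $\ell$ is a class. It accesses its nonempty prefixes, so longer words are higher in the hierarchy.
- For each word $\omega$ of length between $0$ and $\ell-1$ and each fan $\Phi$, there is a supervisor $g(\omega,\Phi)$. It accesses itself, the words $\omega y$ with $y\in\Phi$, and the nonempty prefixes of $\omega$.
- A root $\top$ accesses all classes.

This graph has height $\ell+2$. We will see that its KI storage is governed by the sum of $\ell$ and $m$, and its SKI storage by their product.

**Lemma 5.2.** *Let $r\ge1$ and $\rho=\binom{k-1+r}{r}$. Then*
$$\sigma_r\big(\mathcal G(\ell,m,k,s)\big)\le r(\ell+m\rho)+1.$$

*Proof.* Let $q$ be a prime larger than $s$ and than the number of $r$-attacks. Let $\mathcal P$ be the space of polynomials over $\mathbb F_q$ in the $mk$ variables $x_{ij}$ that have total degree at most $r$ in the variables of each row.

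For each word $\omega$ of length less than $\ell$, including the empty word, take a copy $\mathcal E_\omega$ of $\mathcal P^*$. Assign to the class $\omega y$ the vector $\mathrm{ev}_y\in\mathcal E_\omega$. The ambient space is the direct sum of these copies and of one further coordinate for each supervisor and for the root. Those classes receive the corresponding unit vectors, so all attacks on them are defeated.

Consider an $r$-attack $(\omega y,X)$. Every assigned vector lies in a single summand, so only the vectors in $\mathcal E_\omega$ matter. For $v\in X$, put
$$Y_v=\{y'\in U:\omega y'\in A_v\}.$$
Then $y\notin Y_v$. Since $v\neq\top$, the set $Y_v$ is empty, a singleton or a fan. We find a polynomial of degree at most one in each row that vanishes on $Y_v$ but not at $y$.

If $Y_v$ is empty, take $1$. If $Y_v=\{y'\}$, take $x_{ij}-y'_{ij}$ for a position where $y$ and $y'$ differ. Now let $Y_v$ be a fan at $z$ whose $i$-slice is given by the column $j_i$ and the value $a_i$. There are two cases.

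- Suppose that $y$ differs from $z$ at positions $(i,j)$ and $(i',j')$ with $i\ne i'$. Take $(x_{ij}-z_{ij})(x_{i'j'}-z_{i'j'})$. It vanishes on the fan, whose members differ from $z$ in only one row.
- Suppose that $y$ differs from $z$ in at most one row. Take $\prod_{i=1}^m(x_{ij_i}-a_i)$, which vanishes on the fan. If it vanished at $y$, then $y_{ij_i}=a_i\neq z_{ij_i}$ for some $i$. The matrix $y$ would then agree with $z$ outside row $i$ and belong to the $i$-slice, contrary to $y\notin Y_v$.

The product of these polynomials over $v\in X$ belongs to $\mathcal P$. By Remark 4.1, the attack is defeated.

On a slice, the members of $\mathcal P$ restrict to polynomials of degree at most $r$ in $k-1$ variables. The evaluations at the points of a slice therefore span a space of dimension at most $\rho$. It follows that, for $v\ne\top$, the vectors assigned to $A_v$ span a space of dimension at most $\ell+m\rho$. The claim follows from Lemma 2.1. ∎

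The idea of the lower bound is the following. If the root stores little, then a typical key is almost determined by the other keys in each of its $m$ boxes. The key must nevertheless remain secret given the keys above it and any one fan. This forces each box to contribute entropy that is absent from the keys above the target. These contributions add up over the $m$ boxes, and then over the $\ell$ levels.

**Lemma 5.3.** *If $s^k\ge\ell m$, then*
$$\sigma_1^*\big(\mathcal G(\ell,m,k,s)\big)\ge\frac{\ell m}{k(s-1)+1}.$$

*Proof.* Fix a $1$-SKI-secure scheme and let $\mu=\mathcal H(\mathbf S_\top)$. By correctness, every tuple of keys has entropy at most $\mu$. For a word $\omega$, let $T_\omega$ be the set of words of length at most $\ell$ that properly extend $\omega$.

We claim that, for every $\omega$ of length less than $\ell$, there is a $z\in U$ with
$$\mathcal H(\mathbf K_{T_\omega})\ge\mathcal H(\mathbf K_{T_{\omega z}})+\frac mD\left(\kappa-\frac{\mu}{s^k}\right).\tag{1}$$

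Fix $\omega$. For $y\in U$ and $Y\subseteq U$, write $\mathbf J_y=\mathbf K_{\omega y}$ and $\mathbf J_Y=(\mathbf J_y)_{y\in Y}$. Define
$$\eta_i(z)=\mathcal H\big(\mathbf J_z\mid\mathbf J_{B_i(z)\setminus\{z\}}\big).$$
For fixed $i$, the boxes $B_i(z)$ partition $U$ into sets of size $s^k$. By (A5), the sum of $\eta_i$ over each of these boxes is at most $\mu$. The average of $\eta_i$ over $U$ is therefore at most $\mu/s^k$, and we can fix $z\in U$ such that
$$\sum_{i=1}^m\eta_i(z)\le\frac{m\mu}{s^k}.\tag{2}$$

We now choose an $i$-slice $Q_i$ at $z$ for $i=1,\dots,m$ in turn. Put
$$\mathbf W_0=\mathbf K_{T_{\omega z}},\qquad\mathbf W_i=(\mathbf W_{i-1},\mathbf J_{Q_i}).$$
Suppose that $Q_1,\dots,Q_{i-1}$ have been chosen. Complete them arbitrarily to a fan $\Phi$ at $z$, and let $g=g(\omega,\Phi)$. Since $z\notin\Phi$, we have $g\in F_{\omega z}$. Since $T_{\omega z}\subseteq C_{\omega z}$, the variable $\mathbf W_{i-1}$ is determined by $(\mathbf S_g,\mathbf K_{C_{\omega z}})$. By $1$-SKI-security and (A2),
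$$\mathcal H(\mathbf J_z\mid\mathbf W_{i-1})\ge\kappa.$$
On the other hand, (A4) and (A3) give
$$\begin{aligned}
\mathcal H(\mathbf J_z\mid\mathbf W_{i-1})&\le\eta_i(z)+\mathcal H\big(\mathbf J_{B_i(z)\setminus\{z\}}\mid\mathbf W_{i-1}\big)\\
&\le\eta_i(z)+\sum_Q\mathcal H(\mathbf J_Q\mid\mathbf W_{i-1}),
\end{aligned}$$
where the sum runs over the $D$ possible $i$-slices at $z$. We can thus choose $Q_i$ with
$$\mathcal H(\mathbf J_{Q_i}\mid\mathbf W_{i-1})\ge\frac{\kappa-\eta_i(z)}{D}.\tag{3}$$

Every key in $\mathbf W_m$ belongs to a class of $T_\omega$. By (A1) and (A2),
$$\mathcal H(\mathbf K_{T_\omega})\ge\mathcal H(\mathbf W_m)=\mathcal H(\mathbf K_{T_{\omega z}})+\sum_{i=1}^m\mathcal H(\mathbf J_{Q_i}\mid\mathbf W_{i-1}).$$
Together with (2) and (3), this proves (1).

Start from the empty word and apply (1) $\ell$ times, each time appending the letter $z$ that it provides. We obtain
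$$\mu\ge\frac{\ell m}{D}\left(\kappa-\frac{\mu}{s^k}\right)\ge\frac{\ell m\kappa-\mu}{D},$$
where the last step uses $s^k\ge\ell m$. Hence $\mu/\kappa\ge\ell m/(D+1)$. ∎

**Remark 5.1.** The proof uses security only through the inequality $\mathcal H(\mathbf K_u\mid\mathbf S_v,\mathbf K_{C_u})\ge\kappa$ for $v\in F_u$. The same bound on $\mu/\kappa$ therefore holds whenever every such attack leaves at least $\kappa$ bits of entropy in the target key, even if the key is partly revealed.

Combining the two lemmas gives our main result.

**Theorem 5.1.**

*(i) For every $r\ge1$ there is a constant $c_r>0$ with the following property. For all sufficiently large integers $d$ and all integers $h$ with $3\le h\le d/(3r)$, some access graph $\mathcal G$ of height $h$ satisfies*
$$\sigma_r(\mathcal G)\le d\qquad\text{and}\qquad c_r\,\frac{hd}{(\log d)^{r+1}}\le\sigma_1^*(\mathcal G)\le\sigma_r^*(\mathcal G)\le hd.$$
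*In particular, for fixed $r$, the choice $h=\lfloor d/(3r)\rfloor$ gives $\sigma_1^*(\mathcal G)=\Omega\big(d^2/(\log d)^{r+1}\big)$.*

*(ii) For every $\varepsilon\in(0,1)$ there is a $\delta>0$ with the following property. For all sufficiently large integers $d$ and all $1\le r\le d^\delta$, some access graph $\mathcal G$ satisfies*
$$\sigma_r(\mathcal G)\le d\qquad\text{and}\qquad\sigma_1^*(\mathcal G)\ge d^{2-\varepsilon}.$$

*Proof.* Let $\rho=\binom{k-1+r}{r}$, and suppose that the parameters satisfy
$$s^k\ge d^2,\qquad 3r\rho\le d,\qquad1\le\ell\le\frac d{3r}.\tag{4}$$
Put $m=\lfloor d/(3r\rho)\rfloor$, so that $m\ge d/(6r\rho)$, and let $\mathcal G=\mathcal G(\ell,m,k,s)$. Lemma 5.2 gives $\sigma_r(\mathcal G)\le 2d/3+1\le d$. Since $\ell m\le d^2\le s^k$, Lemma 5.3 gives
$$\sigma_1^*(\mathcal G)\ge\frac{\ell m}{ks}\ge\frac{\ell d}{6r\rho ks}.\tag{5}$$

For (i), take $s=2$, $k=\lceil2\log d\rceil$ and $\ell=h-2\ge h/3$. Since $\rho\le k^r$, the conditions (4) hold for large $d$. The right-hand side of (5) is at least $hd/(36rk^{r+1})$, which gives the lower bound. The upper bound follows from Theorem 3.1.

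For (ii), take
$$k=\lceil4/\varepsilon\rceil,\qquad\delta=\frac{\varepsilon}{4(k+1)},\qquad s=\lceil d^{2/k}\rceil,\qquad\ell=\lfloor d/(3r)\rfloor.$$
Then $s\le2d^{\varepsilon/2}$. Since $\rho\le(r+1)^{k-1}$, we also have $r^2\rho\le2^{k+1}d^{\varepsilon/4}$. For large $d$, the conditions (4) hold and $\ell\ge d/(6r)$. By (5),
$$\sigma_1^*(\mathcal G)\ge\frac{d^2}{36r^2\rho ks}\ge\frac{d^{2-3\varepsilon/4}}{36k\,2^{k+2}},$$
which is at least $d^{2-\varepsilon}$ for large $d$. ∎

## 6 Conclusions

KI-security and SKI-security coincide against arbitrary coalitions [5]. We have shown that, for bounded coalitions in the unconditional setting, this equivalence is replaced by the relation $\sigma_r\le\sigma_r^*\le\sigma_r^2$. The exponent $2$ cannot be lowered for any fixed $r$, even if SKI-security is required against only one class. In the worst case, running an independent scheme for each level is optimal up to a polylogarithmic factor.

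Two questions remain open. The first is whether the logarithmic factor in Theorem 5.1(i) can be removed when $r\ge2$. The second concerns the size of the hierarchies: $\mathcal G(\ell,m,k,s)$ has more than $s^{k\ell m}$ classes, and we do not know whether, for $r\geq2$, a nearly quadratic gap between $\sigma_r$ and $\sigma_1^*$ can occur with a number of classes polynomial in $\sigma_r$.

## Appendix

We use the following standard facts about random variables with finite ranges; see [7].

**(A1)** $\mathcal H(\mathbf X_1,\dots,\mathbf X_n\mid\mathbf W)=\sum_i\mathcal H(\mathbf X_i\mid\mathbf X_1,\dots,\mathbf X_{i-1},\mathbf W)$, where $\mathbf W$ may be constant.

**(A2)** If $\mathbf Y$ is determined by $\mathbf Z$, then $\mathcal H(\mathbf Y)\le\mathcal H(\mathbf Z)$ and $\mathcal H(\mathbf X\mid\mathbf Z)\le\mathcal H(\mathbf X\mid\mathbf Y)$. Moreover, $\mathcal H(\mathbf X\mid\mathbf Z)=\mathcal H(\mathbf X)$ exactly when $\mathbf X$ and $\mathbf Z$ are independent.

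**(A3)** $\mathcal H(\mathbf X_1,\dots,\mathbf X_n\mid\mathbf W)\le\sum_i\mathcal H(\mathbf X_i\mid\mathbf W)$.

**(A4)** $\mathcal H(\mathbf X\mid\mathbf W)\le\mathcal H(\mathbf X\mid\mathbf Y)+\mathcal H(\mathbf Y\mid\mathbf W)$. This follows by expanding $\mathcal H(\mathbf X,\mathbf Y\mid\mathbf W)$ with (A1) and applying (A2).

**(A5)** $\sum_i\mathcal H\big(\mathbf X_i\mid(\mathbf X_j)_{j\ne i}\big)\le\mathcal H(\mathbf X_1,\dots,\mathbf X_n)$. By (A2), each term is at most the corresponding term of the chain rule.

**(A6)** For $0<\delta\le1/2$, we have $\sum_{i\le\delta t}\binom ti\le2^{tH_2(\delta)}$, where $H_2(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$ is the binary entropy.
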